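# Optimal Heavy-Traffic Insensitive Bounds for Weighted Proportional Fairness with Finite-Variance File Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bandwidth sharing network with Poisson arrivals under a weighted proportionally fair policy. For any routing matrix and any file size distributions with finite variance, we find the exact heavy-traffic limit of the expected weighted number of flows, the weights being those of the policy. It follows that the best insensitive bounds for these distributions are the minimum and maximum total weight of a basis of routes, where linear independence refers to the critically loaded links. This sharpens the bounds of Wang, Maguluri, Srikant and Ying and removes their phase-type and rank assumptions. A two-link example shows that our bounds can fail when only the moments of order below two are finite. The proofs use Lyapunov drifts on the space of residual file sizes.

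## 1. Introduction.

In the model of Massoulié and Roberts [10], files arrive on fixed routes of a network and share the capacities of the links they cross. A weighted proportionally fair policy assigns a weight $\kappa_r$ to each route $r$. The associated measure of congestion is $\mathbb E[\sum_r\kappa_rN_r]$, where $N_r$ is the stationary number of files, or *flows*, on route $r$.

Mean file sizes are easier to estimate than file size distributions. We therefore ask which values this measure can take in heavy traffic when only the means are specified.

### 1.1. Existing work.

Diffusion approximations for these policies were established by Kang et al. [7] and Ye and Yao [16]. For equal weights and a class of phase-type file sizes, Vlasiou et al. [14] showed that the stationary law of the diffusion depends on the sizes only through their means. Fluid models for general distributions are studied in [3, 5, 11].

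The closest work is that of Wang, Maguluri, Srikant and Ying [15]. Let the arrival rates be $1-\epsilon$ times rates under which $L_s$ links are critically loaded. For a routing matrix of full row rank and a dense class of phase-type distributions, they proved
$$
L_s\min_r\kappa_r+o(1)\le \epsilon\,\mathbb E\Big[\sum_r\kappa_rN_r\Big]\le L_s\max_r\kappa_r+o(1).\tag{1}
$$
Their error terms depend on the distributions, so (1) does not extend to other distributions by approximation.

On a single link the policy is discriminatory processor sharing. Its heavy-traffic limit [4, 12, 13] and the resulting insensitive bounds [1] are known. For MaxWeight scheduling, Hurtado-Lange and Maguluri [6] expressed exact heavy-traffic means through a projection matrix, allowing linearly dependent constraints.

### 1.2. Our results.

Restrict the routing matrix to the critically loaded links, and call a set $B$ of routes a *basis* if its columns form a basis of the column space. Write $\kappa(B)=\sum_{r\in B}\kappa_r$. For Poisson arrivals and file sizes of finite variance, with no rank assumption, we prove
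$$
\min_B\kappa(B)\le\lim_{\epsilon\to0}\epsilon\,\mathbb E\Big[\sum_r\kappa_rN_r\Big]\le\max_B\kappa(B).\tag{2}
$$
The limit is an explicit average of the numbers $\kappa(B)$ (Theorem 2). Both bounds are optimal for every network and every choice of weights. In particular, we obtain a necessary and sufficient condition for the limit to be insensitive among finite-variance distributions (Theorem 3).

For example, take $L$ critical links in a line, a route of weight $1$ on each link, and one route of weight $k>1$ through all of them. Then (1) gives the interval $[L,kL]$. The set of possible limits is $(L,L+k-1)$, which is shorter by a factor of $L$.

Finite variance cannot be weakened to finiteness of all moments of order below two: under that assumption (2) can fail (Theorem 4).

### 1.3. Our techniques.

We use the drift method of [2, 9]. As in [15], the last step computes the drift of a quadratic form in the link workloads. In their setting, the constant in that computation is already present in [15], where it is estimated by the extreme weights. We evaluate it with a classical determinantal identity (see [8]).

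The main difficulty is to justify this step with only two moments. The error in the state-space collapse is multiplied by unused bandwidth, which may be concentrated on an event of probability about $\epsilon$. In [15] this product is controlled by high moments of the state, which we do not have.

We start instead from the quadratic functional of Paganini et al. [11], in the form used in [15], and apply it only to the part of the state above a slowly varying random barrier. This gives a closed system of inequalities that uses only quadratic test functions.

### 1.4. Organization.

Section 2 sets up the model and Section 3 states the finite-variance results. Section 4 outlines their proofs and Section 5 gives the details. Section 6 contains the infinite-variance example, and Section 7 lists open questions.

## 2. System model.

**Basic notation.** We write $z^+=\max(z,0)$ and $0/0=0$. The letter $c$ denotes a positive constant that may change from line to line. It does not depend on $\epsilon$ or the state, nor on auxiliary parameters unless they appear as subscripts. The notation $o(\cdot)$ refers to $\epsilon\to0$ with auxiliary parameters fixed.

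**Bandwidth sharing.** There are finitely many links $\ell$, with capacities $C_\ell>0$, and finitely many routes $r$, each using at least one link. Put $H_{\ell r}=1$ if route $r$ uses link $\ell$, and $H_{\ell r}=0$ otherwise.

**Weighted proportionally fair policy.** Fix weights $\kappa_r>0$. Given the flow counts $N$, each flow on a nonempty route $r$ is served at rate $x_r$, where $x$ maximizes $\sum_r\kappa_rN_r\log x_r$ subject to $\sum_rH_{\ell r}N_rx_r\le C_\ell$. For each $N$ fix Lagrange multipliers $p_\ell\ge0$, and let
$$q_r=\kappa_r^{-1}\sum_\ell H_{\ell r}p_\ell .$$
Then $x_r=1/q_r$ on nonempty routes. On empty routes we also put $x_r=1/q_r$ if $q_r>0$, and $x_r=0$ otherwise. Complementary slackness gives
$$Y:=\sum_r\kappa_rN_r=\sum_\ell p_\ell C_\ell .$$
Scaling all weights does not change the policy, so we assume $\kappa_rC_\ell\ge1$ for all $r,\ell$. Then $q_r\le Y$.

**Arrivals and heavy-traffic regime.** Route $r$ has Poisson arrivals of rate $(1-\epsilon)\lambda_r>0$ and i.i.d. file sizes distributed as $S_r>0$. All these are independent. Let
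$$\rho_r=\lambda_r\mathbb ES_r,\qquad \sigma_r=\tfrac12\lambda_r\mathbb ES_r^2,\qquad \delta_\ell=C_\ell-\sum_rH_{\ell r}\rho_r .$$
We assume that all $\delta_\ell\ge0$ and that the set $\mathcal L_s=\{\ell:\delta_\ell=0\}$ of critical links is nonempty. Let $H_s$ and $p_s$ be the restrictions of $H$ and $p$ to these links, and let $h_r$ be column $r$ of $H_s$, which may be zero. With $D=\sum_\ell\delta_\ell p_\ell$, we have
$$
\sum_r\kappa_r\rho_rq_r=Y-D,\qquad 0\le q_r-h_r^Tp_s/\kappa_r\le cD.\tag{3}
$$

**State and drift.** The state lists the route, original size and residual size of every flow. The drift $\Delta f$ of a function $f$ is its right derivative under service, plus its increment at an arrival integrated against the arrival rates.

With one exception in Section 6, our test functions are continuous at departures and Lipschitz in time between arrivals. For fixed $\epsilon$, their absolute derivatives and integrated absolute increments are at most a multiple of $1+Y$, because $x_rN_r\le c$. Hence Dynkin's formula applies. In a stationary regime with $\mathbb EY<\infty$, the increment of $f$ over one unit of time is integrable. Truncating $f$ and using dominated convergence shows that its mean is zero, so $\mathbb E\Delta f=0$. Expectations below refer to the stationary distribution, which exists by Lemma 2.

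## 3. Main results for finite-variance file size distributions.

### 3.1. State-space collapse.

Let $m_r(ds)=\lambda_r\mathbb P(S_r\in ds)$, and define
$$\omega(b)=\sum_r\int_{s>b}s^2\,m_r(ds),\qquad b_\epsilon=\epsilon^{-1/2}+\epsilon^{-1}\omega(\epsilon^{-1/2})^{1/2}.$$
With finite variances, $\omega(b)\to0$ as $b\to\infty$. Therefore $b_\epsilon\to\infty$, $\epsilon b_\epsilon\to0$ and $\omega(b_\epsilon)/b_\epsilon=o(\epsilon)$.

Call a flow *regular* if its original size is at most $b_\epsilon$, and *huge* otherwise. Let $W_r$ be the total residual size of the regular flows on route $r$. For $\ell\in\mathcal L_s$, let $V_\ell$ be the capacity of link $\ell$ not used by regular flows, and let $\bar V=\sum_{\ell\in\mathcal L_s}V_\ell$. We measure the error in the collapse by
$$\mathcal E=D+\sum_r|W_r-\sigma_rq_r| .$$

**Theorem 1 (State-Space Collapse).** *If $\mathbb ES_r^2<\infty$ for all $r$, then $\mathbb E[\mathcal E(\epsilon+\bar V)]\to0$ as $\epsilon\to0$.*

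### 3.2. Bounds on flow counts.

For a basis $B$, let $H_B$ be the matrix with columns $h_r$, $r\in B$. Let $\pi$ be the probability distribution on bases with
$$\pi(B)\ \propto\ \det(H_B^TH_B)\prod_{r\in B}\frac{\sigma_r}{\kappa_r}.$$

**Theorem 2 (Limit of Flow Counts).** *If $\mathbb ES_r^2<\infty$ for all $r$, then*
$$\lim_{\epsilon\to0}\epsilon\,\mathbb E\Big[\sum_r\kappa_rN_r\Big]=\sum_B\pi(B)\kappa(B).$$

**Theorem 3 (Optimal Insensitive Bounds).** *Fix the network, the weights, the rates $\lambda_r$ and the mean file sizes. Let $\kappa_-=\min_B\kappa(B)$ and $\kappa_+=\max_B\kappa(B)$.*

1. *As the file size distributions range over those with the given means and finite variances, the set of limits in Theorem 2 is $(\kappa_-,\kappa_+)$ if $\kappa_-<\kappa_+$, and $\{\kappa_-\}$ otherwise. Mixtures of two exponentials attain all these values.*
2. *The limit is the same for all these distributions if and only if $\kappa_r$ is constant on every minimal linearly dependent family of columns of $H_s$.*

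The greedy algorithm computes $\kappa_-$ and $\kappa_+$. Under the full-rank assumption, the upper bound in (1) equals $\kappa_+$ only when the routes of maximum weight contain a basis. The analogous statement holds for the lower bound.

## 4. Proof outlines: steps in the drift method.

For use in Section 6, we work in a slightly more general setting. Fix finite measures $m_r$ with $\int s\,m_r(ds)=\rho_r$ and $\sigma_r=\frac12\int s^2m_r(ds)<\infty$, and define $\omega$ and $b_\epsilon$ as above. A family of systems indexed by $\epsilon\to0$ is *admissible* if the arrival measure of route $r$

- is finite and has load $(1-\epsilon)\rho_r$, and
- equals $\vartheta_rm_r$ on $(0,b_\epsilon]$, where $1-O(\epsilon)\le\vartheta_r\le1$.

Let $g_r$ be the load of the huge flows on route $r$, and let $M_r$ be their number. Then $g_r=O(\epsilon)$. The systems of Section 3 are admissible with $g_r=o(\epsilon)$.

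We do not know in advance that $\mathbb EY=O(1/\epsilon)$, so we measure errors against $\Theta=1+\epsilon\mathbb EY$. Let $A=\sum_r(\sigma_r/\kappa_r)h_rh_r^T$, and let $A^\dagger$ be its pseudoinverse. We prove two statements for every admissible family.

**Step 1.** The collapse estimate
$$\mathbb E[\mathcal E(\epsilon+\bar V)]=o(\Theta).\tag{4}$$

**Step 2.** The identity
$$\epsilon\mathbb EY=\sum_r\sigma_rh_r^TA^\dagger h_r+\sum_r\mathbb E\big[(h_r^Tp_s)(x_rM_r-g_r)\big]+o(\Theta).\tag{5}$$

Step 2 is a short consequence of Step 1. Step 1 rests on the following four lemmas.

### 4.1. Collapse in the mean.

A *class* consists of the flows on one route whose original sizes lie in a given Borel set. Let $m$ be its arrival measure in the $\epsilon$-th system, and drop the route index from $x_r$ and $q_r$. For a *window* $a\in(0,\infty]$ and $y\ge0$, let $Z(y)$ count the flows of the class with residual size in $(y,y+a]$, and put
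$$u(y)=\int\min\{(s-y)^+,a\}\,m(ds).$$
For almost every $y$, arrivals increase $Z(y)$ at rate $|u'(y)|$.

**Lemma 1 (Drift Bounds for One Class).** *Let $v$ be Lipschitz, with $\inf v>0$ and $v'\le u'$ a.e. Put $w=Z/v$. For $t,y_0\ge0$, let $\phi(z)=((z-t)^+)^2$ and $f_t=\int_{y_0}^\infty v\,\phi(w)\,dy$. Then*
$$\Delta f_t\le xv(y_0)\big[\phi(q)-\phi(w(y_0))\big]+\int_{y_0}^\infty\mathbf 1_{\{w+1/v>t\}}\frac{|v'|}{v}\,dy.\tag{6}$$
*If $t=y_0=0$, then*
$$\Delta f_0\le2\big(v(0)q-Z(0)\big)-xv(0)(w(0)-q)^2-x\int_0^\infty(w-q)^2|v'|\,dy+\log\frac{v(0)}{v(\infty)}.\tag{7}$$

**Lemma 2 (Collapse in the Mean).** *Assume only that the mean file sizes are finite. There is a unique stationary distribution. For every class and window,*
$$\epsilon\mathbb EY+\mathbb ED\le c\log(2/\epsilon),\qquad \mathbb E\sup_y|Z(y)-qu(y)|\le c\,\epsilon^{-3/4}\log(2/\epsilon).\tag{8}$$
*If $a=\infty$, then at every level $y$,*
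$$\mathbb E[xZ]=u,\qquad \mathbb E[xZ^2]\le u(2\mathbb EZ+1),\qquad \mathbb EZ\le2u\,\mathbb Eq+\sqrt{u\,\mathbb Eq}.\tag{9}$$

### 4.2. Collapse when bandwidth is unused.

The barrier is a multiple of
$$R=\epsilon^{-1}+\sum_{\ell\in\mathcal L_s}(H_sW)_\ell .$$
We measure excesses over it with the monotone, subadditive functional
$$\|X\|_+=\big(\mathbb E[(X^+)^2/Y]\big)^{1/2}.$$
Put $G_K=\|Y-KR\|_+$, which is finite by (8).

**Lemma 3 (Barrier Inequality).** *There is a constant $K_0\ge2$ with the following property. Fix $K\ge2K_0$. Take a class of regular flows, a window, and $v=u+\eta$ with $\eta\ge\epsilon$. Let $J_K=\int_{y_0}^\infty(Z-KvR)^+dy$. Then, uniformly in $y_0$,*
$$
\begin{aligned}
&v(y_0)\,\mathbb E\big[x((w(y_0)-KR)^+)^2\big]+2K\,\mathbb E[J_K\bar V]\\
&\qquad\le v(y_0)G_K^2+\int_{y_0}^\infty\mathbb P\big(w>(K-1)R\big)\frac{|u'|}{v}\,dy+o(\Theta).
\end{aligned}\tag{10}
$$
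*If $\eta$ does not depend on $\epsilon$, then*
$$\|Z(0)-Kv(0)R\|_+\le v(0)G_K+o(\sqrt\Theta).\tag{11}$$

Now fix a large $b$ and put $\zeta=b^{-2}+\omega(b)/b$. Note that $b\zeta\to0$ as $b\to\infty$. Take $\epsilon$ so small that $b\le b_\epsilon$ and $\epsilon\le\zeta$.

Call a flow *small* if its original size is at most $b$. Let $Z_r^b$, $u_r^b$ and $W_r^b$ refer to the small flows on route $r$, with window $\infty$. Let $N^>$ be the total number of flows that are not small. Let $X^a$ be the total number of regular flows with residual size at most $a$.

Put $v_r(y)=u_r^b(y)+b^{-3}(2b-\min(y,b))$. Define $\psi\ge0$ by
$$\psi^2=\min_{z\in\mathcal K}\sum_r\kappa_r\int_0^b\frac{(Z_r^b-z_rv_r)^2}{v_r}\,dy,\qquad \mathcal K=\big\{(h_r^T\alpha/\kappa_r)_r:\alpha\ge0\big\},$$
and let $\hat q$ be the minimizer.

**Lemma 4 (Excesses over the Barrier).** *There are constants $c_1>0$ and $K\ge2K_0$ such that, for all $a,\beta\in(0,1]$ and all sufficiently large $b$, each of*
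$$\|Y-KR\|_+,\quad\|X^a-c_1aKR\|_+,\quad\|N^>-c_1\zeta KR\|_+,\quad\|\psi-\beta R\|_+$$
*is $o(\sqrt\Theta)$.*

Lemma 4 controls the contribution of the small flows to (4). The remaining regular flows are controlled by the term $\mathbb E[J_K\bar V]$ in (10).

## 5. Proofs of Theorems 1, 2 and 3.

### 5.1. Proof of Lemma 1.

After service for a short time $\tau$, the value of $f_t$ is
$$\int_{y_0+x\tau}^\infty v(y-x\tau)\,\phi\Big(\frac{Z(y)}{v(y-x\tau)}\Big)dy.$$
Its right derivative at $\tau=0$ is
$$-xv(y_0)\phi(w(y_0))+x\int_{y_0}^\infty[\phi(w)-w\phi'(w)]\,|v'|\,dy.$$
Adding one to $Z(y)$ increases $v\phi(w)$ by at most $\phi'(w)+v^{-1}\mathbf 1_{\{w+1/v>t\}}$. This bound is nonnegative, and the increase occurs at rate $|u'|\le|v'|$. Also $\phi'(w)=xq\phi'(w)$, since $w=0$ when $q=0$. Thus
$$\Delta f_t\le-xv(y_0)\phi(w(y_0))+\int_{y_0}^\infty\Big(x[\phi(w)+\phi'(w)(q-w)]+\frac{\mathbf 1_{\{w+1/v>t\}}}{v}\Big)|v'|\,dy.$$
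By convexity, the expression in square brackets is at most $\phi(q)$. This gives (6). For $t=0$ it equals $q^2-(w-q)^2$, and (7) follows from $q^2-w^2=2q(q-w)-(q-w)^2$ at $y=0$. ∎

### 5.2. Proof of Lemma 2.

Split each route into two classes, possibly empty, so that the given class is one of them. For each class take $a=\infty$ and $v=u+\epsilon\rho_r/4$. On route $r$ the two values $v(0)$ add up to $(1-\epsilon/2)\rho_r$. Let $f$ be the sum of $\kappa_rf_0$ over all classes. By (3) and (7),
$$\Delta f\le-\epsilon Y-D-\sum_{\rm classes}\kappa_rx\Big[v(0)(w(0)-q)^2+\int(w-q)^2|u'|\,dy\Big]+c\log(2/\epsilon).\tag{12}$$
For each class we also have
$$\Delta\int_y^\infty Z=u(y)-xZ(y),\qquad \Delta\int_y^\infty Z^2\le-xZ(y)^2+u(y)(2Z(y)+1).\tag{13}$$

*Existence.* Start from any state. By Dynkin's formula, the upper limits of the time-averaged means of $Y$ and $xZ(y)$ are at most $c\epsilon^{-1}\log(2/\epsilon)$ and $u(y)$, respectively. Every flow is served at rate at least $1/Y$, and $u(y)\to0$ as $y\to\infty$. So there are $k$ and $y$, independent of the initial state, such that the set
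$$\{Y\le k,\ \text{all residual sizes}\le y\}$$
eventually has time-averaged probability at least $1/2$. From this set, the network is empty $ky$ time units later if no flow arrives.

The time-averaged probability of the empty state therefore has a positive asymptotic lower bound that does not depend on the initial state. Hence the empty state is reached almost surely. By the renewal-reward theorem, the regeneration cycles have finite mean. This gives existence and uniqueness, and Fatou's lemma gives $\mathbb EY<\infty$.

*Estimates.* Taking expectations in (12) gives the first part of (8). Taking expectations in (13) gives the first two parts of (9). The third follows from $(\mathbb EZ)^2\le\mathbb E[xZ^2]\,\mathbb Eq$.

Since $v\le c$ and $v-u\le c\epsilon$, (12) and the Cauchy–Schwarz inequality give
$$\mathbb E|Z(0)-qu(0)|+\mathbb E\int|Z-qu|\,|u'|\,dy\le c\,\epsilon^{-1/2}\log(2/\epsilon).$$
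Both $Z$ and $u$ are nonincreasing. Compare $Z(y)$ with its averages, under $|u'|\,dy$, over the two adjacent intervals on which $u$ changes by $\theta$. If one of these intervals does not exist, compare with $Z(0)$ or $0$ instead. This gives
$$\sup_y|Z-qu|\le|Z(0)-qu(0)|+\theta q+\theta^{-1}\int|Z-qu|\,|u'|\,dy.$$
Taking $\theta=\epsilon^{1/4}$ proves (8) for $a=\infty$. Finite windows follow by taking differences. ∎

### 5.3. Proof of Lemma 3.

We first record some consequences of Lemma 2. For a class of regular flows, $Z$ vanishes beyond $b_\epsilon$ and $\int_b^\infty u\le\omega(b)$. So (9) and the Cauchy–Schwarz inequality give, for fixed $b\ge0$,
$$\epsilon\,\mathbb E\int_b^\infty Z\le2\omega(b)\Theta+\sqrt{\epsilon b_\epsilon\omega(b)\Theta}=2\omega(b)\Theta+o(\Theta).\tag{14}$$
For the class of all regular flows on route $r$, with $a=\infty$,
$$|W_r-\sigma_rq_r|\le b\sup|Z-qu|+\int_b^\infty Z+(\omega(b)+o(1))q_r .$$
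Letting $\epsilon\to0$ and then $b\to\infty$, we obtain
$$\epsilon\,\mathbb E\mathcal E=o(\Theta).\tag{15}$$
If $h_r\ne0$ then $W_r\le R$, and otherwise $q_r\le cD$. So by (3) there is a constant $K_0\ge2$ with
$$Y\le K_0R+c\,\mathcal E.\tag{16}$$

For $\ell\in\mathcal L_s$ put $\gamma_\ell=\epsilon C_\ell+\sum_rH_{\ell r}g_r$. Then $\Delta(H_sW)=V-\gamma$, so $\Delta R\ge\bar V-c\epsilon$. The jumps of $R$ are nonnegative, and their squares have total rate at most $c$. From (14) with $b=0$ and from $\Delta R^2\ge2R\Delta R$, we get
$$\mathbb E[R\bar V]\le c\epsilon\,\mathbb ER\le c\,\Theta.\tag{17}$$

Now take the class in the lemma. By (8), (15) and (16),
$$\epsilon\,\mathbb E\sup_y(Z-K_0vR)^+=o(\Theta).\tag{18}$$
Together with (14), this gives $\epsilon\,\mathbb EJ_{K/2}=o(\Theta)$, uniformly in $y_0$.

We use the test function $F(Z,R)=f_{KR}$, for which $\partial_RF=-2KJ_K$. An arrival moves $(Z,R)$ to some $(Z',R')\ge(Z,R)$. By convexity,
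$$F(Z',R')-F(Z,R')\le F(Z',R)-F(Z,R).$$
By Taylor's formula,
$$F(Z,R')-F(Z,R)\le-2KJ_K(R'-R)+K^2(R'-R)^2\int_{y_0}^\infty v\,\mathbf 1_{\{w>KR\}}dy.$$
The last integral is at most $2J_{K/2}/(KR)\le2\epsilon J_{K/2}/K$. Hence
$$\Delta F\le(\Delta f_t)\big|_{t=KR}-2KJ_K\bar V+cK\epsilon J_{K/2}.$$
Insert (6), and note that $1/v\le R$ and $x((q-KR)^+)^2\le((Y-KR)^+)^2/Y$. Taking expectations gives (10).

If $\eta$ is fixed, then (18) and Markov's inequality show that the integral in (10) is $o(\Theta)$. Since $x\ge1/Y$ on nonempty routes, (11) follows. ∎

### 5.4. Proof of Lemma 4.

Let $K\ge2K_0$ be arbitrary for now. We bound the last three quantities in terms of $G_K$, and then bound $G_K$ in terms of them.

*(i) Counts.* Apply (11) to the regular flows on each route, with window $a$ and $\eta=a$. Apply it also to the flows with sizes in $(b,b_\epsilon]$, with window $\infty$ and $\eta=\zeta$. For the huge flows, (9) gives $\|M_r\|_+^2\le c\epsilon\Theta$. So there is a constant $c_1$ such that
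$$
\begin{aligned}
\|X^a-c_1aKR\|_+&\le c_1aG_K+o(\sqrt\Theta),\\
\|N^>-c_1\zeta KR\|_+&\le c_1\zeta G_K+o(\sqrt\Theta).
\end{aligned}\tag{19}
$$

*(ii) The drift of $\psi^2$.* Both $u_r^b(0)$ and $v_r(0)$ are within $c\zeta$ of $\rho_r$. The number $\tilde\sigma_r=\int_0^bv_r$ is within $cb\zeta$ of $\sigma_r$. Also $v_r\le2b|v_r'|$ a.e. on $(0,b)$.

Optimality of $\hat q$ under scaling gives $\sum_r\kappa_r\tilde\sigma_r\hat q_r^2=\sum_r\kappa_r\hat q_rW_r^b$, and $\hat q_r=0$ when $h_r=0$. So the Cauchy–Schwarz inequality gives, for large $b$,
$$\hat q_r\le cR,\qquad|W_r^b-\tilde\sigma_r\hat q_r|\le c\psi.\tag{20}$$
The capacity constraints of the critical links give
$$\sum_r\kappa_r\hat q_r(x_rN_r-\rho_r)\le0.\tag{21}$$
Let $I=\sum_r\kappa_rx_r\int_0^b(Z_r^b/v_r-q_r)^2|v_r'|\,dy$. Trying $z_r=h_r^Tp_s/\kappa_r$ in the definition of $\psi$ gives
$$\psi^2\le2\sum_r\kappa_r\int_0^b\frac{(Z_r^b-q_rv_r)^2}{v_r}\,dy+cD^2\le cbY(I+D).\tag{22}$$

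The drift of a minimum is at most the drift with the minimizer frozen. Expanding the square and using (7), we get
$$\Delta\psi^2\le2\sum_r\kappa_r\big[v_r(0)q_r-Z_r^b(0)\big]+2\sum_r\kappa_r\hat q_r\big[x_rZ_r^b(0)-u_r^b(0)\big]-I+c_b.$$
By (3), the first sum is at most $-D+c\zeta Y+cN^>$. By (20) and (21), the second is at most $c\zeta R$. With (22) we obtain
$$\Delta\psi^2\le-\frac{\psi^2}{cbY}+c(N^>+\zeta Y+\zeta R)+c_b.\tag{23}$$

*(iii) The excess of $\psi$.* Put $T=\psi-\beta R$. Since $\int_0^b(v_r-u_r^b)=3/(2b)$, the first inequality in (22) gives
$$\psi\le c_b\sum_r\sup|Z_r^b-q_ru_r^b|+cb^{-1/2}Y+cD.$$
For large $b$, (8), (15) and (16) therefore give $\epsilon\,\mathbb E(\psi-\beta R/2)^+=o(\Theta)$. Since $R\ge1/\epsilon$, both $\epsilon\,\mathbb ET^+$ and $\mathbb P(T>-c_b)$ are $o(\Theta)$.

Being a distance, $\psi$ has jumps of size at most $c_b$. By concavity of the square root, $\Delta\psi\le\Delta\psi^2/(2\psi)$ when $\psi>0$. Thus
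$$\Delta(T^+)^2\le\frac{T^+}{\psi}\Delta\psi^2+c\epsilon T^++c_b\mathbf 1_{\{T>-c_b\}}.$$
Let $\Xi=(N^>-c_1\zeta KR)^++\zeta(Y-KR)^+$. Taking expectations and using (23) gives
$$\mathbb E\Big[\frac{T^+\psi}{Y}\Big]\le\mathbb E\Big[cb\,\frac{T^+}{\psi}\,(\zeta KR+\Xi)\Big]+o(\Theta).\tag{24}$$
The left side is finite because $\psi\le c_bY$. We bound the integrand on the right in two cases.

- If $\Xi\le\zeta KR$, then $Y\le2KR$. On $\{T>0\}$ we then have $\psi^2/Y\ge\beta^2R/(2K)$. Since $b\zeta\to0$, the integrand is at most $T^+\psi/(2Y)$ for large $b$.
- If $\Xi>\zeta KR$, then $\zeta Y\le2\Xi$, so the integrand is at most $cb\,\Xi^2/(\zeta Y)$.

By (19), $\|\Xi\|_+\le c\zeta G_K+o(\sqrt\Theta)$. Since $T^+\le\psi$, (24) yields
$$\|\psi-\beta R\|_+\le c\sqrt{b\zeta}\,G_K+o(\sqrt\Theta).\tag{25}$$

*(iv) Closing the estimates.* We have $N_r\le X^a+N^>+W_r^b/a$. By (20),
$$Y\le cX^a+cN^>+\frac ca\big(R+(\psi-R)^+\big).$$
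Choose $a$ small, then $K$ large, then $b$ large, so that $cc_1(a+\zeta)K+c/a\le K$. Then (19), and (25) with $\beta=1$, give
$$G_K\le c\big(a+\zeta+\sqrt{b\zeta}/a\big)G_K+o(\sqrt\Theta).$$
The same order of choices makes the coefficient at most $1/2$. So $G_K=o(\sqrt\Theta)$ for this $K$. Now (19) and (25) give the other three assertions for all $a$ and $\beta$. ∎

### 5.5. Proof of the collapse estimate (4).

By (15), it remains to bound $\mathbb E[\mathcal E\bar V]$. From now on $K$ is the constant of Lemma 4.

*Small flows.* Fix $\beta\in(0,1]$. Take $a=\beta$, and take $b$ so large that Lemma 4 applies and $b\zeta\le\beta$. Let
$$\mathcal G=\{Y\le2KR,\ X^\beta\le2c_1\beta KR,\ N^>\le2c_1\zeta KR,\ \psi\le2\beta R\}.$$
Outside $\mathcal G$, one of the four excesses in Lemma 4 is at least a fixed positive multiple of $Y$. Hence $\mathbb E[Y\mathbf 1_{\mathcal G^c}]=o(\Theta)$.

On $\mathcal G$, for $y\le\beta$, we have $|N_r-Z_r^b(y)|\le c\beta R$ and $|v_r(y)-\rho_r|\le c\beta$. Also,
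$$\frac1\beta\int_0^\beta|Z_r^b-\hat q_rv_r|\,dy\le\frac{c\psi}{\sqrt\beta}.$$
So $e_r=N_r-\rho_r\hat q_r$ satisfies $|e_r|\le c\sqrt\beta R$.

We next compare $q$ with $\hat q$, adapting the argument for Lemma 3 of [15]. We compare route prices only, so no rank condition is needed. Put $\xi_r=x_rN_r-\rho_r$, which is bounded. Then $\rho_r(q_r-\hat q_r)=e_r-q_r\xi_r$. By (3) and (21), $\sum_r\kappa_r(q_r-\hat q_r)\xi_r\ge D$. Therefore, on $\mathcal G$,
$$D+\sum_r\kappa_rq_r\xi_r^2/\rho_r\le\sum_r\kappa_re_r\xi_r/\rho_r\le c\sqrt\beta R.$$
Since $q_r\le2KR$, it follows that $|q_r-\hat q_r|\le c\beta^{1/4}R$.

By (20), the quantity $D+\sum_r|W_r^b-\sigma_rq_r|$ is thus at most $c\beta^{1/4}R$ on $\mathcal G$. It is always at most $c_bY$, and $\bar V\le c$. So (17) gives
$$\mathbb E\Big[\Big(D+\sum_r|W_r^b-\sigma_rq_r|\Big)\bar V\Big]\le c\beta^{1/4}\Theta+o(\Theta).\tag{26}$$

*Other regular flows.* Consider the class of sizes $(b,b_\epsilon]$ on route $r$, with window $\infty$ and $\eta=\epsilon$. Put $k(y)=v(y)/\epsilon\ge1$. Bounding the probability in (10) by one gives
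$$v(y)\,\mathbb E\big[x((w(y)-KR)^+)^2\big]\le c\Theta+\log k(y).$$
Fix $K'\ge2K$. By the Markov and Cauchy–Schwarz inequalities, and since $\mathbb Eq\le\Theta/\epsilon$,
$$\mathbb P\big(w(y)>(K'-1)R\big)\le\frac{c\epsilon}{K'}\,\mathbb E(w(y)-KR)^+\le\frac{c\Theta}{K'}\sqrt{\frac{1+\log k(y)}{k(y)}}.$$
The square root is integrable against $dk/k$ on $[1,\infty)$, and $G_{K'}\le G_K$. So (10), with $K'$ and $y_0=0$, gives
$$\mathbb E[J_{K'}\bar V]\le c\Theta/K'^2+o(\Theta).$$
Moreover,
$$W_r-W_r^b=\int_0^{b_\epsilon}Z\le J_{K'}+K'R\,(\omega(b)+\epsilon b_\epsilon).$$
Combining these bounds with (17) and (26), we get
$$\limsup_{\epsilon\to0}\ \mathbb E[\mathcal E\bar V]/\Theta\le c\big(\beta^{1/4}+K'^{-2}+K'\omega(b)\big).$$
Let $b\to\infty$, then $K'\to\infty$ and $\beta\to0$. This proves (4). ∎

### 5.6. Proofs of Theorems 1 and 2.

Let $f=\frac12(H_sW)^TA^\dagger H_sW$. Its drift is
$$\Delta f=(H_sW)^TA^\dagger(V-\gamma)+\sum_r\sigma_rh_r^TA^\dagger h_r+o(1),$$
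where the $o(1)$ is deterministic. By (3), $|H_sW-Ap_s|\le c\,\mathcal E$. The vector $V-\gamma=\Delta(H_sW)$ lies in the range of $H_s$, which is also the range of $A$. So (4) and $\mathbb E\Delta f=0$ give
$$\mathbb E[p_s^T(\gamma-V)]=\sum_r\sigma_rh_r^TA^\dagger h_r+o(\Theta).$$
Complementary slackness gives $p_s^TV=\sum_r(h_r^Tp_s)x_rM_r$. The definition of $\gamma$ gives
$$p_s^T\gamma=\epsilon Y+O(\epsilon D)+\sum_r(h_r^Tp_s)g_r .$$
Together with (8), these prove (5).

For the systems of Section 3, $g_r=o(\epsilon)$. Hence $g_r\mathbb Eq_r=o(\Theta)$, and $\mathbb EM_r=o(\Theta)$ by (9). Since $0\le h_r^Tp_s\le\kappa_rq_r$, (5) becomes
$$\Theta-1=\sum_r\sigma_rh_r^TA^\dagger h_r+o(\Theta).$$
So $\Theta$ is bounded, Theorem 1 follows from (4), and $\epsilon\mathbb EY$ converges to the displayed sum.

To evaluate the sum, put $t_r=\sigma_r/\kappa_r$ and regard $A=\sum_rt_rh_rh_r^T$ as an operator on the range of $H_s$. The Cauchy–Binet formula gives
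$$\det A=\sum_B\det(H_B^TH_B)\prod_{r\in B}t_r .$$
Therefore
$$t_rh_r^TA^\dagger h_r=t_r\,\partial_{t_r}\log\det A=\sum_{B\ni r}\pi(B).$$
Multiplying by $\kappa_r$ and summing over $r$ proves Theorem 2. ∎

### 5.7. Proof of Theorem 3.

Every $\pi(B)$ is positive, so the limit lies in the stated set. The limit is a continuous function of $\sigma$ on the positive orthant. Multiplying the $\sigma_r$, $r\in B$, by a common factor that tends to infinity makes $\pi(B)\to1$. Hence the range of this function is the whole stated set.

Only the ratios of the $\sigma_r$ matter. A mixture of two exponentials with mean $\mu$ can have any second moment above $2\mu^2$. So these mixtures realize all ratios, which proves part 1.

By part 1, the limit is insensitive exactly when all bases have the same weight. Let $r\ne r'$ belong to a minimal dependent family. Remove $r'$ from the family and extend the rest to a basis. Exchanging $r$ for $r'$ gives another basis, so equal basis weights force $\kappa_r=\kappa_{r'}$.

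Conversely, any two bases are joined by a sequence of single exchanges. The two routes in each exchange lie in a common minimal dependent family. This proves part 2. ∎

## 6. Infinite-variance file size distributions.

Consider two links with $C_1=2$ and $C_2=1$. Route 1 uses link 1, and route 2 uses both links. Let $\rho_1=\rho_2=1$, $\kappa_1=k$ and $\kappa_2=1$. There is only one basis, so $\epsilon\mathbb EY\to k+1$ for all finite-variance distributions.

### 6.1. Result.

**Theorem 4 (Failure below Two Moments).** *For every sufficiently large $k$, there are arrival rates and file size distributions for this network, not depending on $\epsilon$, such that $\mathbb ES_r^\alpha<\infty$ for all $0<\alpha<2$ and*
$$\liminf_{\epsilon\to0}\epsilon\,\mathbb E[\kappa_1N_1+\kappa_2N_2]\le k+\tfrac34 .$$

The idea is that a very long flow of low weight stays through many fluctuations of the prices and is served quickly whenever they are low. The next lemma makes this precise.

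**Lemma 5.** *Let $k$ be sufficiently large. Consider an admissible family in which $m_1$ and $m_2$ have bounded support, $\sigma_1\ge k^2\sigma_2$, $g_1=o(\epsilon)$ and $g_2=\epsilon/k+o(\epsilon)$. Suppose huge flows arrive on route 2 at rate $o(\epsilon^2)$. Then $\limsup\epsilon\mathbb EY<k+3/4$.*

### 6.2. Proof of Lemma 5.

Take $k\ge4$. In this proof the constants in $O(\cdot)$ are absolute. Put $Q_1=\epsilon q_1$, $Q_2=\epsilon q_2/k$ and $M=M_2$. Then $Q_1\le Q_2$, and (5) reads
$$\epsilon\mathbb EY=k(\mathbb EQ_1+\mathbb EQ_2)=k+1+\mathbb EM-\mathbb EQ_2+o(\Theta).\tag{27}$$
By (9), $\mathbb EM\le3\mathbb EQ_2+1$ for small $\epsilon$. Hence $\Theta$ is bounded as $\epsilon\to0$, and $\mathbb EQ_2\le3+o(1)$. It follows that
$$\mathbb EQ_1+\mathbb EQ_2=1+O(1/k)+o(1).$$

Let $\widehat W=\epsilon(W_1+W_2)/(\sigma_1+\sigma_2)$. By (15) and $\sigma_1\ge k^2\sigma_2$, we have $\mathbb E|\widehat W-Q_1|=O(1/k)+o(1)$. Also $\gamma_1/\epsilon=2+1/k+o(1)$. The drift of $(W_1+W_2)^2$ gives
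$$\mathbb E[\widehat WV_1]/\epsilon=(\gamma_1/\epsilon)\mathbb E\widehat W-1+o(1)=2\mathbb EQ_1-1+O(1/k)+o(1).$$
Adding $\mathbb E(Q_2-Q_1)$ to both sides makes the right side $O(1/k)+o(1)$. Both terms on the left are then nonnegative, so
$$\mathbb E[\widehat WV_1]/\epsilon+\mathbb E|\widehat W-Q_2|+\big|\mathbb EQ_2-\tfrac12\big|=O(1/k)+o(1).\tag{28}$$

Let $\chi$ be either $1$ or $\mathbf 1_{\{M\ge1\}}$, and consider the bounded test function $\chi e^{-\theta\widehat W}$ with $\theta>0$. In stationarity, huge flows leave route 2 at the rate at which they arrive. So the jumps of $\chi$ contribute $o(\epsilon^2)$ to the mean rate of change. Regular sizes are bounded, so a second-order expansion of the remaining terms gives
$$\mathbb E\big[\chi e^{-\theta\widehat W}(\gamma_1/\epsilon+\theta-V_1/\epsilon)\big]=o(1).$$
With (28), this yields
$$(2+\theta)\,\mathbb E[\chi e^{-\theta Q_2}]=\mathbb E[\chi V_1]/\epsilon+O\big((1+\theta)^2/k\big)+o(1).\tag{29}$$

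We claim that, for all large $k$, every such family has $\limsup\mathbb EM\le1/8$. Suppose not, and enumerate the positive rationals $\theta$. Along a sequence $k\to\infty$, choose a system with $\mathbb EM>1/8$. Choose its $\epsilon$ so small that $|kg_2/\epsilon-1|$ and the $o(1)$ terms above, for the first $k$ values of $\theta$, are at most $1/k$.

Along a subsequence, $(\chi,Q_2)$ converges in law to some $(\chi_*,Q_*)$. By (29), $(2+\theta)\mathbb E[\chi_*e^{-\theta Q_*}]$ does not depend on $\theta$. Therefore
$$\mathbb E[\chi_*e^{-\theta Q_*}]=\frac{2\,\mathbb E\chi_*}{2+\theta}.$$
Taking $\chi=1$ shows that $\mathbb EQ_*=1/2$. By (28), the variables $Q_2$ are then uniformly integrable.

Now take $\chi=\mathbf 1_{\{M\ge1\}}$. By (9),
$$\int_0^\infty\mathbb E[\chi e^{-\theta Q_2}]\,d\theta=\mathbb E[\chi/Q_2]\le\frac k\epsilon\,\mathbb E[x_2M]=\frac{kg_2}{\epsilon}\to1.$$
Since $\int_0^\infty d\theta/(2+\theta)=\infty$, Fatou's lemma forces $\mathbb E\chi_*=0$. So $\mathbb E[\chi Q_2]\to0$. Using (9) again,
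$$(\mathbb EM)^2\le\mathbb E[x_2M^2]\,\mathbb E[\chi q_2]\le\frac{kg_2}{\epsilon}(2\mathbb EM+1)\,\mathbb E[\chi Q_2]\to0.$$
This contradiction proves the claim. By (27) and (28), $\limsup\epsilon\mathbb EY\le k+5/8+O(1/k)$. ∎

### 6.3. Proof of Theorem 4.

Describe the traffic on route $r$ by $\nu_r(ds)=s\lambda_r\mathbb P(S_r\in ds)$. Every probability measure on $[1,\infty)$ corresponds to traffic of load one. Write $[s]$ for the unit mass at $s$, and start from $\nu_1^0=[k^2]$ and $\nu_2^0=[1]$.

Suppose the pair $\nu^{j-1}$ has finite support and satisfies $\sigma_1\ge k^2\sigma_2$. For $\epsilon\le1/k$ and $l=\log(1/\epsilon)$, put
$$\nu_{1,\epsilon}=(1-\epsilon^2)\nu_1^{j-1}+\epsilon^2[kl/\epsilon^2],\qquad \nu_{2,\epsilon}=(1-\epsilon/k)\nu_2^{j-1}+(\epsilon/k)[l/\epsilon].$$
This pair again satisfies $\sigma_1\ge k^2\sigma_2$.

Consider all pairs of the form $(1-t_r)\nu_{r,\epsilon}+t_r\nu_r'$, where $0\le t_r\le\epsilon^2$ and $\nu_r'$ is a probability measure on $[l/\epsilon,\infty)$. For all sufficiently small $\epsilon$, the $\epsilon$-th system of every such pair has $\epsilon\mathbb EY\le k+3/4$. Otherwise a sequence of exceptions would be an admissible family, with $m_r(ds)=s^{-1}\nu_r^{j-1}(ds)$, contradicting Lemma 5. Choose such an $\epsilon=\epsilon_j$, with $\epsilon_j\le\epsilon_{j-1}^2/2$ if $j>1$, and put $\nu_r^j=\nu_{r,\epsilon_j}$.

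The measures $\nu_r^j$ converge in total variation to probability measures $\nu_r$. Since $\sum_{i>j}\epsilon_i\le\epsilon_j^2$, the limit pair has the above form at every stage $j$. Hence $\epsilon_j\mathbb EY\le k+3/4$ in the $\epsilon_j$-th system, for all $j$.

Finally, for $1\le\alpha<2$,
$$\lambda_r\mathbb ES_r^\alpha=\int s^{\alpha-1}\nu_r(ds)\le k^2+k\sum_j\epsilon_j^{2-\alpha}\log(1/\epsilon_j)<\infty .$$
∎

## 7. Conclusions and future work.

For finite-variance file sizes, we determined the heavy-traffic limit of the expected weighted flow count and the exact set of values it can take for given means. Two questions remain open here. First, our argument gives no rate of convergence. Second, Theorem 4 contradicts (2) but not the wider bounds (1), and we do not know whether (1) holds for all file sizes with finite mean.

## References

[1] S. Aalto, U. Ayesta, S. Borst, V. Misra, R. Núñez-Queija. Beyond processor sharing. *ACM SIGMETRICS Perform. Eval. Rev.* 34(4), 2007.

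[2] A. Eryilmaz, R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Syst.* 72, 2012.

[3] Y. Fu, R. J. Williams. Asymptotic behavior of a critical fluid model for bandwidth sharing with general file size distributions. *Ann. Appl. Probab.* 32, 2022.

[4] S. Grishechkin. On a relationship between processor-sharing queues and Crump–Mode–Jagers branching processes. *Adv. Appl. Probab.* 24, 1992.

[5] H. C. Gromoll, R. J. Williams. Fluid limits for networks with bandwidth sharing and general document size distributions. *Ann. Appl. Probab.* 19, 2009.

[6] D. Hurtado-Lange, S. T. Maguluri. Heavy-traffic analysis of queueing systems with no complete resource pooling. arXiv:1904.10096.

[7] W. N. Kang, F. P. Kelly, N. H. Lee, R. J. Williams. State space collapse and diffusion approximation for a network operating under a fair bandwidth sharing policy. *Ann. Appl. Probab.* 19, 2009.

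[8] R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS* 98, 2003.

[9] S. T. Maguluri, R. Srikant. Heavy traffic queue length behavior in a switch under the MaxWeight algorithm. *Stoch. Syst.* 6, 2016.

[10] L. Massoulié, J. W. Roberts. Bandwidth sharing and admission control for elastic traffic. *Telecommun. Syst.* 15, 2000.

[11] F. Paganini, A. Tang, A. Ferragut, L. L. H. Andrew. Network stability under alpha fair bandwidth allocation with general file size distribution. *IEEE Trans. Automat. Control* 57, 2012.

[12] K. M. Rege, B. Sengupta. Queue-length distribution for the discriminatory processor-sharing queue. *Oper. Res.* 44, 1996.

[13] I. M. Verloop, U. Ayesta, R. Núñez-Queija. Heavy-traffic analysis of a multiple-phase network with discriminatory processor sharing. *Oper. Res.* 59, 2011.

[14] M. Vlasiou, J. Zhang, B. Zwart. Insensitivity of proportional fairness in critically loaded bandwidth sharing networks. arXiv:1411.4841.

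[15] W. Wang, S. T. Maguluri, R. Srikant, L. Ying. Heavy-traffic insensitive bounds for weighted proportionally fair bandwidth sharing policies. *Math. Oper. Res.* 47, 2022. arXiv:1808.02120.

[16] H.-Q. Ye, D. D. Yao. A stochastic network under proportional fair resource control: diffusion limit with multiple bottlenecks. *Oper. Res.* 60, 2012.
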